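# A sharp CFL threshold for real-shift IRK stage preconditioners for linear wave equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kronecker stage preconditioners for the $s$-stage Gauss–Legendre method applied to self-adjoint linear wave equations, allowing any real preconditioning tableau with real eigenvalues. Let $\nu$ be the time step times the largest spatial frequency, fix $\delta>0$ and let $s$ be large. For $\nu\le(2-\delta)s$ we construct a tableau with a single eigenvalue and polynomially bounded entries for which GMRES, in the energy norm, reaches the tolerance $\varepsilon$ in $O(\log(s/\varepsilon))$ iterations. For $\nu\ge(2+\delta)s$, on sufficiently fine meshes, every such tableau with polynomially bounded entries needs at least $c\sqrt{s/\log s}$ iterations in the worst case. In that regime, and with no bound on the entries, the conditioning $\kappa$ and the rate $\rho$ of a mesh-independent spectral convergence estimate satisfy $\kappa\ge s^{-1}e^{cs(1-\rho)}$.

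**MSC2020 class** 65F08, 65F10, 65L06, 65M22

## 1 Introduction and background

In [1], Outrata and Rani analyzed the Kronecker preconditioners used in [2] for implicit Runge–Kutta (IRK) discretizations of
$$(\partial_{tt}-\mathscr L)u=f .$$
These preconditioners replace the Butcher matrix $A$ by a cheaper tableau $\tilde A$. Extending [3], they reduce the preconditioned system to a family of $s\times s$ matrices. They then estimate the GMRES residuals by $\kappa\rho^\ell$, where $\kappa$ measures the conditioning of an eigenbasis and $\rho$ is the convergence factor of an envelope of the spectrum. Both numbers are computed for a given $\tilde A$.

We ask how small they can be made by choosing $\tilde A$. We consider Gauss–Legendre methods and all real $\tilde A$ with real eigenvalues, a class containing every real diagonal or triangular tableau. For large $s$ the answer changes abruptly when the CFL number $\nu=h_t\sqrt{\lambda_{\max}}$ passes $2s$.

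- If $\nu\le(2-\delta)s$, a tableau with one repeated eigenvalue attains a fixed $\rho<1$ with $\kappa\le s^C$, where $\kappa$ is understood as a spectral-set constant (Theorem 6).
- If $\nu\ge(2+\delta)s$, an estimate valid for all frequencies up to $\nu$ has $\kappa\ge s^{-1}e^{cs(1-\rho)}$, whatever the tableau (Theorem 5).
- GMRES itself has the same threshold. For tableaux with polynomially bounded entries, the best attainable worst-case iteration count in the energy norm is $O(\log s)$ below it and at least $c\sqrt{s/\log s}$ above it (Theorem 7).

The value $2s$ is also the classical limit up to which the stability function reproduces $e^{i\omega}$ [4]. Logarithmic iteration counts are therefore available when the time step resolves every spatial frequency, and are lost once a fixed fraction of the band is unresolved. We do not determine the exact growth above the threshold. Our tableau is triangular only after an orthogonal change of the stage basis, and its constants are not optimized for practical use.

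Tableaux with one real eigenvalue go back at least to [5], and diagonal or triangular ones are optimized in, e.g., [6, 7]. Robustness in the order is known for a differently structured preconditioner for parabolic problems [8]. The conjugate-pair preconditioner of [9] covers waves, but it is not of Kronecker form and its bound depends on $s$. Scalar approximation of the exponential with a repeated real pole is treated in [10]. We know of no earlier result locating a CFL threshold for stage preconditioners. Borrowed techniques are credited where they are used.

Section 2 derives the inequality behind the lower bounds and Section 3 applies it to the eigenbasis. Section 4 contains the construction, and Section 5 draws the conclusions for GMRES. Throughout, $c$ and $C$ are positive constants depending only on $\delta$, and $s\ge s_0(\delta)$.

### 1.1 Discretization and Gauss–Legendre methods

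Let the mass and stiffness matrices $M,E\in\mathbb R^{N\times N}$ be symmetric positive definite, and let $\lambda_k$ be the eigenvalues of $M^{-1}E$. With
$$\mathsf M=\begin{bmatrix}M&\\&M\end{bmatrix},\qquad \mathsf B=\begin{bmatrix}&M\\-E&\end{bmatrix},$$
the stage matrix and the preconditioner are
$$\mathcal T=I_s\otimes\mathsf M-h_tA\otimes\mathsf B,\qquad \mathcal P=I_s\otimes\mathsf M-h_t\tilde A\otimes\mathsf B .$$
Here $A$ is the Butcher matrix of the $s$-stage Gauss–Legendre method, whose weight vector we denote by $b$.

We call $\tilde A$ a *real-shift tableau* if it is real and has real eigenvalues $\alpha_1,\dots,\alpha_s$. By its Schur form, applying $\mathcal P^{-1}$ takes $s$ solves with the real matrices $\mathsf M-h_t\alpha_j\mathsf B$, besides products with $\mathsf B$ and $O(s^2N)$ operations.

### 1.2 Solving the linear system

We use left-preconditioned GMRES in the energy norm, whose Gram matrix is $I_s\otimes\operatorname{diag}(E,M)$. The matrix $\mathsf M^{-1}\mathsf B$ is skew-adjoint for $\operatorname{diag}(E,M)$. Hence the reduction of [1] is a unitary similarity in this norm, and it takes $\mathcal P^{-1}\mathcal T$ to the direct sum of the matrices
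$$X_\theta=P_\theta^{-1}T_\theta,\qquad T_\theta=I-\theta A,\qquad P_\theta=I-\theta\tilde A,$$
at $\theta=\pm ih_t\sqrt{\lambda_k}$. Put $J=i[-\nu,\nu]$. If $h_t\sqrt{\lambda_{\max}}\le\nu$, the relative residual after $\ell$ steps is at most
$$g_\ell=\min_{\varphi(0)=1,\ \deg\varphi\le\ell}\ \max_{\theta\in J}\|\varphi(X_\theta)\|_2 .$$
Section 5 shows that this bound is approached on fine meshes.

Let $K$ be the union of the spectra of $X_\theta$ over $\theta\in J$. An *envelope* is a compact connected set $\Sigma\supset K$ with connected complement and $0\notin\Sigma$. Its convergence factor is
$$\rho(\Sigma)=\lim_{\ell\to\infty}\Big(\min_{\varphi(0)=1,\ \deg\varphi\le\ell}\ \max_\Sigma|\varphi|\Big)^{1/\ell}<1 .$$
If $\Sigma$ is not a point, there is a conformal map $\xi$ of the unit disc onto $\hat{\mathbb C}\setminus\Sigma$ with $\xi(0)=0$ and $\xi(\rho)=\infty$. Moreover, $|\varphi(0)|\le\rho^{-\deg\varphi}\max_\Sigma|\varphi|$ for all polynomials; see [11].

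Let $\kappa(\Sigma)\in[1,\infty]$ be the least constant such that
$$\|\varphi(X_\theta)\|\le\kappa(\Sigma)\max_\Sigma|\varphi|\qquad\text{for all polynomials }\varphi\text{ and all }\theta\in J. \tag{1}$$
If each $X_\theta$ has an eigenbasis $S_\theta$, as assumed in [1], then $\kappa(\Sigma)\le\sup_J\|S_\theta\|\|S_\theta^{-1}\|$.

We will repeatedly use the pencil $A_t=tA+(1-t)\tilde A$ and the identity
$$t(I-\theta A_t)^{-1}=(X_\theta-\xi)^{-1}P_\theta^{-1}=X_\theta(X_\theta-\xi)^{-1}T_\theta^{-1},\qquad t=\frac1{1-\xi}. \tag{2}$$

## 2 Spectral analysis

### 2.1 The stability function

We collect some standard facts; see [12, Chapter IV]. Let $Q(\theta)=\det T_\theta$ and $q=s!/(2s)!$. The stability function
$$R(\theta)=1+\theta b^TT_\theta^{-1}\mathbf 1=Q(-\theta)/Q(\theta)$$
is the diagonal Padé approximant of $e^\theta$. Its $s$ poles $\vartheta_j$ lie in the open right half-plane, and
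$$e^\theta Q(\theta)-Q(-\theta)=\frac{(-1)^s\theta^{2s+1}}{(2s)!}\int_0^1e^{\theta x}x^s(1-x)^s\,dx. \tag{3}$$
With $D_b=\operatorname{diag}(b)$, $\hat A=D_b^{1/2}AD_b^{-1/2}$ and the unit vector $v=D_b^{1/2}\mathbf 1$, we have $\hat A+\hat A^T=vv^T$. Christoffel's formula gives $s^{-2}\le b_j\le1$. The formula for the modulus of a spherical Hankel function [13, §10.49(iv)] reads
$$|Q(i\omega)|^2=q^2\omega^{2s}Y(\omega),\qquad Y(\omega)=\sum_{k=0}^s\binom{2k}{k}\frac{(s+k)!}{(s-k)!}\,\omega^{-2k}. \tag{4}$$
Finally, define
$$\tau(\omega)=\frac{d}{d\omega}\arg R(i\omega)=\frac{R'(i\omega)}{R(i\omega)}=\sum_j\frac{2\operatorname{Re}\vartheta_j}{|\vartheta_j-i\omega|^2}.$$
The next lemma is essentially classical (compare [4]); we prove it in the form we need.

**Lemma 1.**

(i) $2s^2/(2s^2+\omega^2)\le\tau(\omega)\le\min\{1,6s^2/\omega^2\}$, and $\operatorname{Re}\vartheta_j\ge2$.

(ii) For each $0<\sigma<2$ there is $c_\sigma>0$ such that $e^{-\theta}R(\theta)$ and $R'(\theta)/R(\theta)$ are both $1+O(e^{-c_\sigma s})$ for $|\operatorname{Re}\theta|\le c_\sigma s$, $|\operatorname{Im}\theta|\le\sigma s$.

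(iii) $\|T_\theta^{-1}\|\le s^4$ for $\theta\in i[-3s,3s]$.

*Proof.* (i) The polynomial $(1-\tau)|Q(i\omega)|^2$ has leading term $q^2\omega^{2s}$, and by (3) it vanishes to order $2s$ at $0$. Hence $\tau=1-1/Y$. The bounds follow from
$$1+2s^2/\omega^2\le Y\le\sum_{k\ge0}(6s^2/\omega^2)^k .$$
Also $2/\operatorname{Re}\vartheta_j\le\tau(\operatorname{Im}\vartheta_j)\le1$.

(ii) As $R(-\theta)=1/R(\theta)$, we may assume $0\le\operatorname{Re}\theta\le c_\sigma s$. Let $\omega=\operatorname{Im}\theta$. After $s$ integrations by parts, Rodrigues' formula bounds (3) by $q|\theta|^{s+1}e^{\operatorname{Re}\theta}$. Since $|Q(-\theta)|\ge|Q(i\omega)|$,
$$\Big|\frac{e^\theta}{R(\theta)}-1\Big|\le|\theta|e^{c_\sigma s}(1+2c_\sigma)^s\,\frac{q\max\{|\omega|,s/2\}^s}{|Q(i\omega)|}.$$
For $|\omega|\le s/2$ the last fraction is at most $2^{-s}$, because $q\le s^{-s}$ and $|Q(i\omega)|\ge1$. Otherwise it equals $Y^{-1/2}$. The term $k=\lfloor(2-\sigma)s/4\rfloor$ of (4) gives
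$$Y\ge\frac1{2k+1}\Big(\frac{2+\sigma}{2\sigma}\Big)^{2k}.$$
The fraction is thus exponentially small in both cases, and we take $c_\sigma$ small. The statement on $R'/R$ follows from Cauchy's estimate on a slightly larger rectangle.

(iii) For imaginary $\theta\ne0$, let $S=\theta(I-\theta\hat A)^{-1}$. The matrix $S+S^*=-S^*vv^TS$ has rank one, so its Frobenius norm is the modulus of its trace. The Schur form of $S$ then shows that $\|S\|$ is at most $2s+1$ times its spectral radius. By (i), the spectral radius of $T_\theta^{-1}$ is at most $1+|\theta|/2$. Passing from $\hat A$ to $A$ costs a factor $s$. ∎

We parametrize $\hat{\mathbb C}\setminus J$ conformally by
$$\theta(\zeta)=\frac\nu2\big(\zeta^{-1}-\zeta\big),\quad|\zeta|<1,\qquad\text{so that}\qquad\theta(e^{i\phi-y})=\nu\sinh(y-i\phi).$$
For real $a\in(-1,1)$, the Poisson kernel satisfies
$$p_a(\phi)=\frac{1-a^2}{1-2a\cos\phi+a^2}\le\frac1{|\sin\phi|}. \tag{5}$$
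These formulas explain the threshold. Where $R\approx e^\theta$, the normal derivative of $\log|R|$ in the variable $\zeta$ is about $\nu\cos\phi$. By Bernstein-type inequalities for rational functions (see, e.g., [14]), $s$ real poles can supply at most $s/|\sin\phi|$. The requirement $\nu\cos\phi\,|\sin\phi|\le s$ for all $\phi$ means $\nu\le2s$.

This scalar observation does not bound the iteration count, since each iteration adds $s$ poles. We therefore apply it to the whole pencil $A_t$ at once.

### 2.2 A resolvent inequality above the threshold

Let $\tilde A$ be a real-shift tableau. All our lower bounds persist when $J$ is enlarged, so in proving them we assume $\nu=(2+\delta)s$ with $\delta\le1/2$.

**Lemma 2.** The set $K$ is connected. It contains $1$ and a point at distance at least $1/(2s)$ from $1$.

*Proof.* The eigenvalues of $X_{i\omega}$ can be chosen continuous in $\omega$, and all equal $1$ at $\omega=0$. If they stayed within $1/(2s)$ of $1$, the continuous argument of $\det X_{i\omega}$ would stay in $[-1,1]$. But Lemma 1(ii) gives, for $1.5s\le\omega\le1.9s$,
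$$\frac d{d\omega}\arg\det X_{i\omega}=-\frac{\tau(\omega)}2+\sum_j\frac{\alpha_j}{1+\alpha_j^2\omega^2}\le-\frac{\tau(\omega)}2+\frac s{2\omega}\le-\frac17 .\qquad∎$$

Now let $\Sigma$ be an envelope, with convergence factor $\rho$ and conformal map $\xi$. Suppose that for some $r\in(\rho,1)$ and $\Lambda\ge1$,
$$\|X_\theta(X_\theta-\xi(u))^{-1}\|\le\Lambda\qquad\text{for }|u|=r,\ \theta\in J. \tag{6}$$
Put $\eta=\rho/r$ and $t(u)=1/(1-\xi(ru))$. Since $1\in\Sigma$, the function $t$ is analytic near the closed unit disc, with $t(0)=1$ and $t(\eta)=0$. By (2) and the invertibility of $P_\theta$, the matrix $I-\theta A_{t(u)}$ is invertible for $|u|\le1$, $\theta\in J$. Define
$$f(u,\theta)=1+\theta\,t(u)\,b^T(I-\theta A_{t(u)})^{-1}\mathbf 1 .$$
Then $f(0,\theta)=R(\theta)$. By (2) and Lemma 1(iii), $|f|\le\Lambda':=s^6\Lambda$ for $|u|=1$, $\theta\in J$.

*Removing the poles.* Each eigenvalue of $A_{t(u)}$ equals $1/\theta(a_j(u))$ for a unique $a_j(u)$ in the open unit disc. The power sums $m_n(u)=\sum_ja_j(u)^n$ are analytic by the holomorphic functional calculus, and $|m_n|\le s$. The numbers $a_j(\eta)$ are real, because $A_0=\tilde A$. We have
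$$\det\big(I-\theta(\zeta)A_{t(u)}\big)=\prod_j\frac{(\zeta-a_j)(1+a_j\zeta)}{(1-a_j^2)\,\zeta},$$
and $f$ times this determinant is a polynomial of degree at most $s$ in $\theta$. Therefore
$$\Phi(u,\zeta)=f(u,\theta(\zeta))\prod_j(\zeta-a_j(u))$$
is analytic near the closed bidisc. On $|\zeta|=1$ we have $|\zeta-a_j|=|1-\bar a_j\zeta|$. The maximum principle in $\zeta$ thus yields, for $|u|=1$ and $|\zeta|<1$,
$$\log|\Phi(u,\zeta)|\le\log\Lambda'+\sum_j\log|1-\bar a_j\zeta|=\log\Lambda'-\operatorname{Re}\sum_{n\ge1}\frac{\bar\zeta^{\,n}m_n(u)}n. \tag{7}$$

*Restricting to analytic discs.* The function $w(u)=(1+\eta u)/(1-\eta u)$ has positive real part on the closed disc. Write $\langle\cdot\rangle$ for the mean over $|u|=1$. Its Taylor series gives
$$\langle|w|^2\rangle\le\frac2{1-\eta},\qquad\langle\bar w\,m_n\rangle=2m_n(\eta)-m_n(0).$$
For $0<y<1$, the function $u\mapsto\log|\Phi(u,e^{i\phi-yw(u)})|$ is subharmonic. By (7),
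$$\log|\Phi(0,e^{i\phi-y})|\le\log\Lambda'-\operatorname{Re}\sum_{n\ge1}\frac{e^{-in\phi}}n\big\langle e^{-ny\bar w}m_n\big\rangle .$$
Let $\chi$ be the Fejér kernel of degree $n_0$, centered at $\pi/4$ and normalized to have integral $1$ over a period. The degree will depend only on $\delta$. Put
$$\chi_n=\int\chi e^{-in\phi}\,d\phi,\qquad\Psi(y)=\int\chi\log|\Phi(0,e^{i\phi-y})|\,d\phi .$$
Integrate the last inequality against $\chi$ and use $|e^{-z}-1+z|\le|z|^2/2$ for $\operatorname{Re}z\ge0$. This gives
$$\Psi(y)\le\log\Lambda'-\operatorname{Re}\sum_{n\ge1}\frac{\chi_nm_n(0)}n+y\operatorname{Re}\sum_{n\ge1}\chi_n\big(2m_n(\eta)-m_n(0)\big)+\frac{n_0^2sy^2}{1-\eta}. \tag{8}$$

*Evaluating at $u=0$.* Since $|R|=1$ on $J$, direct calculation gives
$$\Psi(0)=-\operatorname{Re}\sum_{n\ge1}\frac{\chi_nm_n(0)}n,\qquad\Psi'(0)=\nu\int\chi\,\tau(\nu\sin\phi)\cos\phi\,d\phi-s-\operatorname{Re}\sum_{n\ge1}\chi_nm_n(0).$$
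With $a_j=a_j(0)$, we have explicitly
$$\Phi(0,\zeta)=\prod_j\frac{(\zeta+a_j)(1-a_j\zeta)}{1+a_j\zeta}.$$
So $\log|\Phi(0,e^{i\phi-y})|$ has $L^1(d\phi)$-norm $O(s)$ for $0\le y\le1$. As it is subharmonic in $(\phi,y)$,
$$\Psi''\ge-\int\chi''\log|\Phi(0,e^{i\phi-y})|\,d\phi\ge-Cs$$
in the sense of distributions. Hence $\Psi(y)\ge\Psi(0)+y\Psi'(0)-Csy^2$.

When we combine this with (8), all terms containing $m_n(0)$ cancel. The terms containing $m_n(\eta)$ form Poisson kernels, and we obtain
$$y\Big[\nu\int\chi\,\tau(\nu\sin\phi)\cos\phi\,d\phi-\sum_j\int\chi\,p_{a_j(\eta)}\,d\phi\Big]\le\log\Lambda'+\frac{Csy^2}{1-\eta}. \tag{9}$$

As $n_0\to\infty$, the kernel $\chi$ tends to zero uniformly away from $\pi/4$. By (5) and $\int p_a=2\pi$, we get $\sup_a\int\chi p_a\le\sqrt2+o(1)$. Near $\phi=\pi/4$ we have $\nu\sin\phi<1.9s$, so by Lemma 1(i) and (ii) the first integral in (9) is as close to $1/\sqrt2$ as we wish for large $n_0$ and $s$. Since
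$$\frac{2+\delta}{\sqrt2}-\sqrt2=\frac\delta{\sqrt2},$$
we can fix $n_0$ so that the bracket is at least $\delta s/2$. Taking $y=c(1-\eta)$ with $c$ small proves the following.

**Proposition 3.** Let $\nu\ge(2+\delta)s$ and let $\tilde A$ be a real-shift tableau. If an envelope satisfies (6), then
$$\log(s\Lambda)\ge cs(1-\rho/r).$$

## 3 The eigenbasis of the preconditioned system

To use Proposition 3 we need two distortion estimates.

**Lemma 4.** Let $\Sigma$ be an envelope that is not a point, let $x\in\Sigma$ and put $r=2\rho/(1+\rho)$. Then
$$|x-1|\le\frac4{(1-\rho)^2},\qquad\Big|\frac x{x-\xi(u)}\Big|\le\frac{17}{(1-\rho)^2}\quad\text{for }|u|=r .$$

*Proof.* The function $k(u)=x/(x-\xi(u))$ is analytic and univalent in the disc, with $k(0)=1$ and $k(\rho)=0$. Koebe's growth theorem [15] states that
$$\frac{|u|}{(1+|u|)^2}\le\frac{|k(u)-k(0)|}{|k'(0)|}\le\frac{|u|}{(1-|u|)^2}.$$
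At $u=\rho$ it gives $(1-\rho)^2/\rho\le|k'(0)|\le4/\rho$, and at $|u|=r$ it then gives the second bound. For $x\ne1$, the function $k$ omits the value $x/(x-1)$, because $1\in\Sigma$. The one-quarter theorem therefore gives $1/|x-1|\ge|k'(0)|/4$. ∎

By Runge's theorem, (1) extends to functions analytic near $\Sigma$. So (6) holds with $\Lambda=17\kappa(\Sigma)/(1-\rho)^2$ and $1-\rho/r=(1-\rho)/2$.

If $1-\rho\ge1/s$, then $\log(s\Lambda)\le4\log(s\kappa(\Sigma))$, and Proposition 3 gives $\log(s\kappa(\Sigma))\ge cs(1-\rho)$. If $1-\rho<1/s$, the same inequality follows from $\kappa(\Sigma)\ge1$. We have proved our first main result.

**Theorem 5.** Let $\delta>0$, $s\ge s_0(\delta)$ and $\nu\ge(2+\delta)s$. For every real-shift tableau and every envelope $\Sigma$,
$$\kappa(\Sigma)\ge s^{-1}\exp\big(cs(1-\rho(\Sigma))\big).$$
If all $X_\theta$, $\theta\in J$, are diagonalizable, the same lower bound holds for $\sup_J\|S_\theta\|\|S_\theta^{-1}\|$, for any choice of eigenbases.

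Thus a convergence factor bounded away from $1$ forces exponentially ill-conditioned eigenbases, while polynomial conditioning forces $\rho\ge1-O(\log s/s)$.

## 4 A preconditioner below the threshold

Let $0<\delta<1$ and $\nu=(2-\delta)s$. We write $A$ in a well-conditioned basis as a diagonal matrix plus a rank-one term. We then move the diagonal entries belonging to frequencies outside $J$ so that all eigenvalues merge at $1/\nu$. A filter of degree $O(\log s)$ first makes the coupling of the moved entries negligible.

### 4.1 Level sets

Let $a=\sqrt2-1$, so that $\theta(a)=\nu$. The Green function of $\hat{\mathbb C}\setminus J$ with pole at $\nu$ is
$$G(\theta)=\log\Big|\frac{1-a\zeta}{\zeta-a}\Big|,$$
extended by zero to $J$. Put $U_\epsilon=\{G\le\epsilon\}$. The sets $U_\epsilon/\nu$ do not depend on $s$, and they shrink to $i[-1,1]$ as $\epsilon\to0$.

For $\zeta=e^{i\phi-y}$ we have
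$$\operatorname{Re}\theta=\nu\sinh y\cos\phi,\qquad G=\frac y{\sqrt2-\cos\phi}+O(y^2).$$
As $\cos\phi\,(\sqrt2-\cos\phi)\le1/2$, this gives $\operatorname{Re}\theta\le\frac\nu2G(1+O(G))$ near $J$. We can therefore fix $\epsilon_0>0$ such that $U_{2\epsilon_0}$ lies both in $\{|\theta|\le3s\}$ and in the rectangle of Lemma 1(ii) for $\sigma=2-\delta/2$, and such that
$$\operatorname{Re}\theta\le(1-\delta/4)\,\epsilon_0s\qquad\text{on }U_{\epsilon_0}. \tag{10}$$
This is the step that needs $\nu<2s$ in order to match $R$ with a real pole. Set $\epsilon=\delta\epsilon_0/32$.

The function
$$\mathcal C=\Big(\frac{1-a\zeta}{\zeta-a}\Big)^s+\Big(-\frac{\zeta+a}{1+a\zeta}\Big)^s$$
is invariant under $\zeta\mapsto-1/\zeta$. It is thus a real rational function of $\theta$, whose only pole is $\nu$, of order $s$. It satisfies
$$\big|\,|\mathcal C|-e^{sG}\big|\le1 . \tag{11}$$

### 4.2 Nodal matrices

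We also use the variable $z=1/\theta$, and $\partial_z$ denotes differentiation with respect to it. Let $F$ be a real rational function of degree $s$ with simple zeros on the Riemann sphere and $F(0)\ne0,\infty$. We call the reciprocals $d_1,\dots,d_s$ of its zeros its *nodes*. Then
$$\frac{F(0)}{F(1/z)}=1-\sum_k\frac{r_k}{z-d_k},\qquad r_k=-\frac{F(0)}{\partial_zF|_{z=d_k}}. \tag{12}$$
Put $D=\operatorname{diag}(d_k)$ and $Z(F)=D+\mathbf 1r^T$. The formulas for a rank-one update show that the eigenvalues of $Z(F)$ are the reciprocals of the poles of $F$, and that
$$(z-Z(F))^{-1}\mathbf 1=\frac{F(1/z)}{F(0)}\,(z-D)^{-1}\mathbf 1 . \tag{13}$$
The vector $\mathbf 1$ is cyclic for $Z(F)$.

We begin with $F_0=1+R$, which leads to a Clark basis [16]. The matrix $\hat A-\frac12vv^T$ is skew-symmetric, and
$$\det\big(I-\theta(\hat A-\tfrac12vv^T)\big)=\tfrac12Q(\theta)F_0(\theta).$$
Its eigenvalues are therefore the nodes $d_k^0$ of $F_0$. They are imaginary, and $0$ is among them exactly when $s$ is odd.

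Along the imaginary $z$-axis, $\arg R$ has speed $\omega^2\tau(\omega)\in(0,6s^2]$. Hence the nodes are simple and $s^{-2}$-separated. They satisfy $|d_k^0|\le1/\pi$ because $\tau\le1$. The residues in (12) are
$$r_k^0=\frac2{\omega_k^2\tau(\omega_k)}\ge\frac1{3s^2},\qquad i\omega_k=1/d_k^0,$$
understood as a limit when $d_k^0=0$.

Choose an orthonormal eigenbasis of $\hat A-\frac12vv^T$ in which $v$ has coordinates $v_k\ge0$. Comparing with (12) gives $v_k^2=2r_k^0$; in particular $r_k^0\le1/2$. Scaling the basis vectors by $v_k$, we obtain a matrix $W_0$ with
$$A=W_0Z(F_0)W_0^{-1},\qquad W_0\mathbf 1=\mathbf 1,\qquad\|W_0^{\pm1}\|\le s^C .$$

### 4.3 The filter

The next step resembles the subtraction of polynomials used to accelerate Fourier series [17]. Let $\mathrm{Ch}_m$ be the Chebyshev polynomial and $\gamma$ the Green function of the complement of $[-1,1]$ with pole at infinity. Then
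$$\tfrac12\big(e^{m\gamma(x)}-1\big)\le|\mathrm{Ch}_m(x)|\le e^{m\gamma(x)}.$$
Put $x=(\theta-1)/(i\nu)$. There is $c_0>0$ such that $\gamma(x)\ge c_0$ for $\theta\notin U_{\epsilon/2}$. Let $m$ be the least even integer exceeding $50c_0^{-1}\log s$. Fix a constant $L\ge5$ with
$$9m/L^2\le\tfrac12\log s,\qquad e^{-2c_0}+9/L^2\le e^{-c_0}.$$
By Lemma 1(i), the zeros of $F_0$ in $i[Ls,2Ls]$ have gaps $O(1)$. We can thus pick $m/2$ of them, denoted $i\omega_1,\dots,i\omega_{m/2}$, that are $Ls/m$-separated. Define
$$H(\theta)=\frac{\mathrm{Ch}_m(x)}{\prod_{j=1}^{m/2}(1+\theta^2/\omega_j^2)},\qquad F=HF_0 .$$
The function $F$ is real and has the same poles as $F_0$. Its zeros are those of $F_0$, except that the $m$ zeros $\pm i\omega_j$ are replaced by $m$ Chebyshev points on the line $\operatorname{Re}\theta=1$. All old and new nodes lie in $|z|\le1$, and distinct ones are at least $1/(5s^2)$ apart.

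We need four estimates:

- **(H1)** $|H|\le s$ within distance $7$ of $J$.
- **(H2)** $|H|\ge s^{20}$ outside $U_{\epsilon/2}$.
- **(H3)** $s^{-2}\operatorname{dist}(\theta,H^{-1}(0))\le|H(\theta)|\le s^C$ for $|\theta|\le3s$.
- **(H4)** $s^{-C}\le|H(1/z)|\le s^C$ if $z$ is at distance at least $s^{-3}$ from all old and new nodes.

For $|\theta|\le3s$, the modulus of the denominator of $H$ lies between $s^{-1/2}$ and $s^{1/2}$. Within distance $7$ of $J$ we have $\gamma(x)=O(s^{-1/2})$, which gives (H1). The partial fraction expansion of $1/\mathrm{Ch}_m$ shows that $|\mathrm{Ch}_m(x)|$ is at least the distance from $x$ to its zeros, since $|\mathrm{Ch}_m'|\ge m$ at each zero. Together with $C^m=s^{O(1)}$, this gives (H3).

For (H2), note that $|\theta|/s\le2|x|+1\le3e^{\gamma(x)}$. Outside $U_{\epsilon/2}$ we therefore have $1+|\theta|^2/(Ls)^2\le e^{2\gamma(x)-c_0}$, so $|H|\ge\frac14e^{c_0m/2}\ge s^{20}$.

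The lower bound in (H4) follows from (H2) and (H3). For $|\theta|\ge4Ls$ we have $|H|\le C^m$. For $|\theta|\le4Ls$ the numerator is at most $C^m$. In that case the nearest pole of $H$ is at distance at least $s^{-3}/2$, and the $(k+1)$-st nearest is at distance at least $kLs/(2m)$. The denominator is thus at least $s^{-C}\prod_{k=1}^{m-1}k/(4m)\ge s^{-C}$ in modulus, with a new $C$. This proves (H4).

Let $d_k$ be the nodes of $F$, let $Z=Z(F)=D+\mathbf 1r^T$, and put $\hat H(z)=H(1/z)/H(0)$. The partial fraction expansions
$$\frac1{\hat H(z)(z-d_j^0)}=\sum_k\frac{(W_1)_{jk}}{z-d_k},\qquad\frac{\hat H(z)}{z-d_k}=\sum_j\frac{(W_1^{-1})_{kj}}{z-d_j^0}$$
define a matrix $W_1$ and its inverse. Computing these residues on circles of radius $s^{-3}$, we get $\|W_1^{\pm1}\|\le s^C$ from (H4).

By (13), $(z-Z(F_0))^{-1}\mathbf 1=W_1(z-Z)^{-1}\mathbf 1$. Expanding at infinity and using cyclicity, we find that $W=W_0W_1$ satisfies
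$$A=WZW^{-1},\qquad W\mathbf 1=\mathbf 1,\qquad\|W^{\pm1}\|\le s^C . \tag{14}$$
In particular, $\|r\|\le s^C$.

The zeros of $F_0$ in $U_{\epsilon_0}$ are within $o(1)$ of odd multiples of $\pi i$, by Lemma 1(ii). That lemma and (H3) also give
$$|F(\theta)|\ge s^{-3}\min\{1,\operatorname{dist}(\theta,F^{-1}(0))\}\qquad\text{on }U_\epsilon. \tag{15}$$
At a zero of $F$ outside $U_{\epsilon/2}$, (H2) yields
$$|\partial_zF|=2|H|/r_k^0\ge s^{20}. \tag{16}$$

### 4.4 Moving the poles to one real point

Define the Hermite–Walsh interpolant
$$F_1(\theta)=\frac1{2\pi i}\oint_{\partial U_{\epsilon_0}}\frac{\mathcal C(\vartheta)-\mathcal C(\theta)}{\mathcal C(\vartheta)}\,\frac{F(\vartheta)}{\vartheta-\theta}\,d\vartheta .$$
This real rational function vanishes at infinity. Its only possible pole is $\nu$, of order at most $s$. By (10) and (H3), $|F|\le s^Ce^{(1-\delta/4)\epsilon_0s}$ on the contour. Cauchy's formula and (11) then give
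$$|F-F_1|\le s^Ce^{4\epsilon s-\delta\epsilon_0s/4}\le e^{-3\epsilon s}\qquad\text{on }U_{4\epsilon}. \tag{17}$$
Set
$$\mathcal E=e^{-2\epsilon s}\mathcal C,\qquad\tilde F=F_1+\alpha\mathcal E,\qquad\alpha\in[1,2].$$
For all but at most one $\alpha$, the function $\tilde F$ has degree $s$, with all its poles at $\nu$.

We choose $\alpha$ by an integral-geometric argument, in the spirit of [18]. The function $\psi=-F_1/\mathcal E$ is nonconstant and has degree at most $s$. The set $\{|z|\le1:\psi(1/z)\in[1,2]\}$ lies on a real algebraic curve of degree at most $2s$, so by Crofton's formula its length is at most $2\pi s$. That length equals
$$\int_1^2\ \sum_{|z|\le1,\ \psi(1/z)=\alpha}|\partial_z\psi|^{-1}\,d\alpha .$$
We can therefore fix a non-exceptional $\alpha$ with $|\partial_z\psi|\ge1/(7s)$ at all points in this sum. We claim that
$$|\partial_z\tilde F|\ge s^8\qquad\text{at every zero }\theta'\notin U_{\epsilon/2}\text{ of }\tilde F. \tag{18}$$

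Such a zero has $|\theta'|\ge cs$ and $\mathcal E(\theta')\ne0$. If $|\mathcal E(\theta')|\ge s^{10}$, the claim follows from $\tilde F=\mathcal E(\alpha-\psi)$.

Otherwise $\theta'\in U_{3\epsilon}$ by (11). On the unit disc around $\theta'$ the function $sG$ varies by $O(1)$, so (11) and (17) give $|\tilde F-F|\le Cs^{10}$ there. Consequently $|F|\le Cs^{10}$ and $|\tilde F'-F'|\le Cs^{10}$ at $\theta'$. By (H2), $R(\theta')=-1+o(1)$, and Lemma 1(ii) gives $|R'(\theta')|\ge1/2$. The zeros and poles of $H$ are at distance at least $cs$ from $\theta'$, so $|H'/H|\le Cm/s\le1$. From $F'=HR'+FH'/H$ we conclude that
$$|\tilde F'(\theta')|\ge s^{20}/2-Cs^{10}.$$
Since $|\partial_z|=|\theta|^2|\partial_\theta|$, this proves (18).

Call the zeros of $F$ in $U_{3\epsilon/4}$ *inner*. They include the Chebyshev points, and none of them is real. On $U_\epsilon$ we have $|\tilde F-F|\le5e^{-\epsilon s}$. By (15) and Rouché's theorem, each inner zero has exactly one zero of $\tilde F$ within distance $e^{-\epsilon s/2}$. We call that zero inner as well. By (15) again, every zero of $\tilde F$ in $U_{\epsilon/2}$ is inner.

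At inner zeros, $|F'|\ge s^{-3}$ and $|\theta|\ge1$, and $|F''|\le s^C$ nearby. Hence (12) gives, for corresponding inner nodes,
$$|d_k-\tilde d_k|+|r_k-\tilde r_k|\le e^{-cs}. \tag{19}$$
All remaining zeros of $F$ and $\tilde F$ are called *outer*. They lie outside $U_{\epsilon/2}$. Since $|F(0)|\ge s^{-C}$, we have $|\tilde F(0)|\le2|F(0)|$. So (16) and (18) give, for outer nodes,
$$|r_k|,\ |\tilde r_k|\le2|F(0)|s^{-8}. \tag{20}$$
In particular all zeros of $\tilde F$ are simple. The matrix $Z(\tilde F)$ is thus defined, and its only eigenvalue is $1/\nu$.

We now order the outer nodes so as to obtain a real tableau. The outer nodes of $F$ are imaginary conjugate pairs, together with $0$ if $s$ is odd. Match them with those of $\tilde F$ as follows:

1. If $s$ is odd, match $0$ with a real node.
2. Match each non-real conjugate pair of $\tilde F$ with a pair of $F$.
3. Match the remaining real nodes of $\tilde F$, two at a time, with the remaining pairs of $F$.

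On each couple from the third step, apply to $Z(\tilde F)$ the unitary similarity
$$V=\frac12\begin{bmatrix}1+i&1-i\\1-i&1+i\end{bmatrix}.$$
This matrix fixes $\mathbf 1$, and conjugating it swaps its rows. The result is a matrix $\tilde Z=\tilde D+\mathbf 1\tilde r^T$, where $\tilde D$ is diagonal apart from Hermitian $2\times2$ blocks. The bound (20) still holds up to a factor $\sqrt2$.

Let $\Pi$ be the permutation that swaps conjugate nodes of $F$. Then $\bar Z=\Pi Z\Pi$ and $\overline{\tilde Z}=\Pi\tilde Z\Pi$. By cyclicity, the equations $AW=WZ$ and $W\mathbf 1=\mathbf 1$ determine $W$, so $\bar W=W\Pi$. Therefore
$$\tilde A:=W\tilde ZW^{-1}$$
is real. Its only eigenvalue is $1/\nu$, and $\|\tilde A\|\le s^C$.

### 4.5 The preconditioned spectrum

Put $D_t=tD+(1-t)\tilde D$ and $r_t=tr+(1-t)\tilde r$, so that $W^{-1}A_tW=D_t+\mathbf 1r_t^T$. Consider the rectangle
$$\mathcal R=\{|\operatorname{Re}\theta|\le1/2,\ |\operatorname{Im}\theta|\le2\pi\lceil\nu/2\pi\rceil\}\supset J .$$

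*Outer blocks.* After multiplication by $\nu$, all outer nodes lie in a compact set that is independent of $s$ and disjoint from the rays $\{iy:|y|\ge1\}$. Those of $F$ lie on the imaginary axis between the rays. Let $t\in[0,1]$ and $\theta\in J$.

A segment from a point between the rays to any point off the rays misses the rays. So the scalar outer blocks of $I-\theta D_t$ are nonzero. On a $2\times2$ block the term $\theta\tilde D$ is skew-Hermitian, so the Hermitian part is $I-t\theta D$, which is positive definite. By compactness, all outer blocks have uniformly bounded inverses.

By perturbation this remains true for $\theta\in\mathcal R$ and $t\in\Omega$. Here $\Omega$ is a closed filled ellipse, depending only on $\delta$, that contains $[0,1]$ in its interior.

*Inner blocks.* For $\theta\in\partial\mathcal R$, every inner zero is at distance at least $1/3$ from $\theta$. By (19), the inner entries of $I-\theta D_t$ have modulus at least $c/s$ for $t\in\Omega$.

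*The rank-one term.* For $t\in\Omega$ and $\theta\in\partial\mathcal R$, let
$$\beta_t(\theta)=1-\theta\,r_t^T(I-\theta D_t)^{-1}\mathbf 1 .$$
By (12) and (H1),
$$|\beta_1(\theta)|=|F(0)/F(\theta)|\ge|F(0)|/(3s).$$
By (19), the inner nodes contribute $O(s^Ce^{-cs})$ to $\beta_t-\beta_1$. By (20), the outer nodes contribute $O(|F(0)|s^{-6})$. Hence $|\beta_t|\ge|\beta_1|/2\ge s^{-C}$. The Sherman–Morrison formula and (14) now give
$$\|(I-\theta A_t)^{-1}\|\le s^C\qquad\text{for }t\in\Omega,\ \theta\in\partial\mathcal R. \tag{21}$$

The number of zeros of $\det(I-\theta A_t)$ in $\mathcal R$ is therefore independent of $t\in\Omega$. At $t=1$ it is zero, by Lemma 1(i). The maximum principle extends (21) to all $\theta\in\mathcal R$.

Let $\Sigma$ be the image of $\hat{\mathbb C}\setminus\operatorname{int}\Omega$ under $t\mapsto1-1/t$. It is a bounded closed Jordan domain that avoids $0$. By (2) and (21), it contains the spectrum of $X_\theta$, and $\|(X_\theta-\xi)^{-1}\|\le s^C$ for $\xi\in\partial\Sigma$. Cauchy's integral formula gives (1) with the constant $s^C$. We summarize the construction.

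**Theorem 6.** For $0<\delta<1$ there are constants $C,s_0$ and a closed Jordan domain $\Sigma\not\ni0$, depending only on $\delta$, with the following property. For every $s\ge s_0$ there is a real matrix $\tilde A$, with $\|\tilde A\|\le s^C$ and with the single eigenvalue $1/((2-\delta)s)$, such that for every $\nu\le(2-\delta)s$ the set $\Sigma$ is an envelope and $\kappa(\Sigma)\le s^C$.

## 5 The preconditioned GMRES behavior

We first check that $g_\ell$ is the worst case on fine meshes. The argument adapts the known equality of ideal and worst-case GMRES for repeated diagonal blocks [19]. Fix $s$, $\tilde A$, $\ell$ and $\nu$. Take a sequence of discretizations whose frequencies $h_t\sqrt{\lambda_k}$ lie in $[0,\nu]$ and become dense there. Linear elements on a uniformly refined interval, with Dirichlet conditions and $h_t=\nu/\sqrt{\lambda_{\max}}$, are an example.

By the minimax theorem there is a probability measure $\mu$ on the compact set $\{(\omega,\mathbf x):0\le\omega\le\nu,\ \|\mathbf x\|=1\}$ such that
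$$\int\|\varphi(X_{i\omega})\mathbf x\|^2\,d\mu\ge g_\ell^2$$
for all real $\varphi$ with $\varphi(0)=1$ and $\deg\varphi\le\ell$. Mix $\mu$ with a small multiple of a measure of full support. The quadratic form in $\varphi$ then becomes positive definite, modulo polynomials that annihilate every $X_{i\omega}$. Its constrained minimum is therefore continuous at the mixed measure.

Approximate that measure by finitely many atoms $(\omega_k,\mathbf x_k)$ with weights $\mu_k$, placed at distinct mesh frequencies. Let $\mathbf e_k$ be the corresponding energy-normalized eigenvectors of $h_t\mathsf M^{-1}\mathsf B$. By orthogonality, the real initial residual
$$\operatorname{Re}\sum_k\sqrt{\mu_k}\,\mathbf x_k\otimes\mathbf e_k$$
has relative GMRES residual at least $g_\ell-o(1)$ after $\ell$ steps.

It remains to bound $g_\ell$.

**Theorem 7.** Let $0<\delta<1$, $s\ge s_0(\delta)$ and $0<\varepsilon\le1$.

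(a) If $\nu\le(2-\delta)s$, the tableau of Theorem 6 has $g_\ell\le\varepsilon$ for $\ell\ge C\log(s/\varepsilon)$.

(b) If $\nu\ge(2+\delta)s$, every real-shift tableau has $g_\ell>1/2$ for
$$\ell\le c\sqrt{s/\log(s+\|\tilde A\|)} .$$

(c) If $\nu\ge(2+\delta)s$ and $\ell\le cs/\log(s/\varepsilon)$, then for every real-shift tableau and every $\varphi$ with $\varphi(0)=1$, $\deg\varphi\le\ell$, there are $\theta\in J$ and a matrix $\Delta$ with
$$\|\Delta\|\le\varepsilon,\qquad\|\varphi(X_\theta+\Delta)\|>1/2 .$$

*Proof.* Part (a) follows from (1), since $\Sigma$ is fixed and $\rho(\Sigma)<1$.

For (b) and (c) we again take $\nu=(2+\delta)s$ with $\delta\le1/2$. Suppose that $\varphi(x)=\sum_{i\le\ell}c_ix^i$, with $c_0=1$ and $1\le\ell\le s$, satisfies $\|\varphi(X_\theta)\|\le1/2$ on $J$. Then $|\varphi|\le1/2$ on the connected set $K$.

Let $\Sigma$ be the component of $\{|\varphi|\le3/4\}$ containing $K$. By the maximum principle it is an envelope, and $|\varphi|=3/4$ on $\partial\Sigma$. From $1\le\frac34\rho^{-\ell}$ we get $1-\rho\ge1/(4\ell)$. Lemma 4 then gives $|\xi|\le65\ell^2$ for $\xi\in\Sigma$.

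Let $\Lambda$ be the maximum of $\|X_\theta(X_\theta-\xi)^{-1}\|$ over $\xi\in\partial\Sigma$ and $\theta\in J$. By the maximum principle, (6) holds for every $r\in(\rho,1)$. Letting $r\to1$ in Proposition 3, we obtain
$$\log(s\Lambda)\ge cs/\ell. \tag{22}$$

If the conclusion of (c) fails, no $\xi\in\partial\Sigma$ is an eigenvalue of any $X_\theta+\Delta$ with $\|\Delta\|\le\varepsilon$. Then $\|(X_\theta-\xi)^{-1}\|\le1/\varepsilon$, so $\Lambda\le1+65\ell^2/\varepsilon$. Now (22) gives $\ell\ge cs/\log(s/\varepsilon)$. This proves (c) after decreasing $c$.

For (b), write $X=X_\theta$ and use the identity
$$X(X-\xi)^{-1}=\big(\varphi(X)-\varphi(\xi)\big)^{-1}\sum_{j<\ell}\xi^jX^{-j}\Big(\varphi(X)-\sum_{i\le j}c_iX^i\Big).$$
On $\partial\Sigma$ the first factor has norm at most $4$. Apart from $\varphi(X)$, only nonpositive powers of $X$ occur, and Lemma 1(iii) gives
$$\|X^{-1}\|\le s^4(1+3s\|\tilde A\|).$$
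By Lemma 2 there are points $x_0,\dots,x_\ell\in K$ with $|x_j-1|=j/(2s\ell)$. Lagrange interpolation at these points gives $\sum_i|c_i|\le(\ell+1)(6s\ell)^\ell$. Altogether
$$\log(s\Lambda)\le C\ell\log(s+\|\tilde A\|),$$
and (22) proves (b). ∎

Parts (a) and (b) show that the constant $2$ cannot be changed in either direction for tableaux with polynomially bounded entries. Part (c) raises the lower bound to order $s/\log s$ for residual polynomials that must tolerate perturbations of size $s^{-O(1)}$. We have not proved a bound of that order for the unperturbed quantity $g_\ell$.
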